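\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algpseudocode}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\xini}{x_{\mathrm{ini}}}
\newcommand{\pce}[1]{\mathsf{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\End}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Data-driven stochastic predictive control with unmeasured disturbances: convergence rates for known disturbance densities}
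\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average cost bound of Pan, Ou, and Faulwasser for data-driven stochastic predictive control relies on exact disturbance data. We show that a modified scheme attains the same bound without measuring any disturbance, and we determine how fast. The disturbances are i.i.d.\ with finite variance and a known density that satisfies a scaling condition. We assume that the offline data locate the system in a sufficiently small known ball, that the first Optimal Control Problem (OCP) is feasible, and that the terminal feedback strictly satisfies the tightened constraints in steady state. The scheme is then recursively feasible and meets the chance constraints at every time instant. Its expected regret after $k$ steps is $O(\rho_1+\dots+\rho_k)$, where $\rho_i$ is a Hellinger modulus of the density. If the disturbance has independent components, no causal controller achieves a smaller order uniformly on the ball. The optimal order is then $\sqrt{k}$ for Gaussian components but $\log k$ for uniform ones. For Beta and Gamma components with (smaller) shape parameter $\beta$, it is $k^{1-1/\beta}$ if $1<\beta<2$, and it is bounded if $\beta<1$.
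\end{abstract}

\section{INTRODUCTION}
Willems' fundamental lemma~\cite{Willems} allows predictions for an LTI system to be computed from recorded trajectories. Combined with Polynomial Chaos Expansions (PCE), it extends to systems with additive disturbances of known, possibly non-Gaussian, distribution~\cite{PanLemma}. On this basis, Pan, Ou, and Faulwasser~\cite{Pan} design a stochastic predictive controller. Their Theorem~1 asserts recursive feasibility, an expected cost decay, and the bound $\alpha=\tr(\Sigma_WP)$ on the asymptotic average cost. Here $\Sigma_W$ is the disturbance covariance and $P$ solves the Riccati equation. Their argument requires the data to represent the true system, as is the case when past disturbances are known exactly. They leave the effect of estimation errors open.

Later work addresses such errors for a fixed data set. The same authors~\cite{PanOutput} treat output feedback with a PCE basis of constant dimension and analyse the robustness of the performance. Teutsch and Leibold~\cite{Teutsch} prove recursive feasibility and chance constraint satisfaction for sub-Gaussian disturbances, given a parameter set and a gain that stabilizes all its members. However, $\alpha$ is the optimal unconstrained cost, so a gain computed once from inexact data will in general miss it. To recover $\alpha$, the controller has to keep learning.

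The price of learning is studied in adaptive linear-quadratic control. There the regret, i.e.\ the accumulated excess cost, is of order $\sqrt k$ up to logarithms for Gaussian disturbances~\cite{Simchowitz,Ziemann}. The upper bound extends to sub-Gaussian disturbances~\cite{Jedra} and, in the Gaussian case, to chance constraints~\cite{Hutchinson}. Faster rates are known if one system matrix is given~\cite{Cassel} and in degenerate problems~\cite{Vignola}. For uniform or Beta disturbances, which are standard in PCE, the general upper bounds still give $\sqrt k$. Yet densities with jumps or poles allow faster estimation. This is classical in statistics~\cite{Ibragimov} and has been used in system identification under bounded noise~\cite{Li,Zeng}.

This paper extends the guarantees of~\cite[Theorem~1]{Pan} to unmeasured disturbances and adds closed-loop chance constraint satisfaction and a distribution-dependent rate (Theorem~\ref{thm:main}). We need a known density with a scaling property, sufficiently accurate offline data, initial feasibility, and a strict form of the terminal condition. For independent disturbance components the rate is optimal up to a constant factor (Theorem~\ref{thm:lower}). This settles the order of the regret for the four distribution families listed in~\cite[Table~I]{Pan}. We claim no novelty for the square-root rate of smooth densities. To our knowledge, the general formula, the faster control rates, and their lower bounds are new.

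Section~\ref{sec:pre} states the setting. Section~\ref{sec:main} presents the scheme and both theorems. Section~\ref{sec:ex} evaluates the rates for specific distributions, and Section~\ref{sec:end} concludes.

\subsubsection*{Notation}
Random variables are written in upper case and their realizations in lower case. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We set $\|Z\|_{\mathcal L^2}^2\doteq\E\|Z\|^2$ and $\|x\|_Q^2\doteq x^\top Qx$, without a factor $\frac12$. The pseudoinverse is $(\cdot)^\dagger$. The letters $c,C$ denote positive constants that may change between lines. They depend neither on time indices nor on the true system within the ball considered. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Preliminaries}\label{sec:pre}

\subsection{Stochastic LTI systems}
Consider
\begin{equation}\label{eq:sys}
X_{k+1}=AX_k+BU_k+W_k=\theta Z_k+W_k,\qquad X_0=\xini,
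\end{equation}
with state in $\R^{n_x}$, input in $\R^{n_u}$, $\theta\doteq[A\ B]$, and $Z_k\doteq[X_k^\top\ U_k^\top]^\top$.

\begin{assumption}[Standing assumptions]\label{ass:standing}
The disturbances $W_k$ are i.i.d.\ with zero mean, finite covariance $\Sigma_W$, and known Lebesgue density $f:\R^{n_x}\to[0,\infty)$. States and inputs are measured. Neither $\theta$ nor any disturbance realization is known.\End
\end{assumption}

In particular, $\Sigma_W\succ0$. The stage cost is $\ell(Z_k)\doteq\|X_k\|_Q^2+\|U_k\|_R^2$ with $Q\succeq0$ and $R\succ0$. Given closed, possibly unbounded intervals $\mathbb Y_l$ and $\varepsilon_l\in(0,1)$, we impose
\begin{equation}\label{eq:chance}
\Prob[a_l^\top Z_k\in\mathbb Y_l]\ge1-\varepsilon_l,\qquad l=1,\dots,n_c,\quad k\in\N.
\end{equation}
In the OCP these constraints are tightened. The mean $z$ and the covariance $\Xi$ of each prediction must satisfy
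\begin{equation}\label{eq:tight}
a_l^\top z\pm\sigma_l\sqrt{a_l^\top\Xi a_l}\in\mathbb Y_l,\qquad l=1,\dots,n_c,
\end{equation}
with fixed $\sigma_l>\varepsilon_l^{-1/2}$. The distribution-free choice $\sigma_l^2=(2-\varepsilon_l)/\varepsilon_l$ of~\cite{Pan} is included.

\subsection{Data-driven representation}
Offline data of length $T$ give the depth-one Hankel matrices $\Hk_z\doteq[z_0\ \cdots\ z_{T-1}]$ and $\Hk_+\doteq[x_1\ \cdots\ x_T]$. We suppose that $\Hk_z$ has full row rank. These data are fixed, and all probabilities refer to the online phase.

The disturbance estimates consistent with an LTI system are $\hat\Hk_w(\vartheta)\doteq\Hk_+-\vartheta\Hk_z$, where $\vartheta\in\R^{n_x\times(n_x+n_u)}$. The equations
\begin{equation}\label{eq:hankel}
z=\Hk_zg,\qquad x^+=\big(\Hk_+-\hat\Hk_w(\vartheta)\big)g+w
\end{equation}
have a solution $g$ if and only if $x^+=\vartheta z+w$. We therefore label a disturbance estimate by the model $\vartheta$ that it represents.

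The least-squares estimate used in~\cite{Pan} corresponds to $\theta_0\doteq\Hk_+\Hk_z^\dagger$. If $\Hk_w$ collects the true offline disturbances, then $\theta_0-\theta=\Hk_w\Hk_z^\dagger$. In place of exact disturbance data, we will require $\|\theta-\theta_0\|\le r$ for a known small $r>0$. This holds whenever $\|\Hk_w\|$ is at most $r$ times the smallest singular value of $\Hk_z$. We set
\[
\Theta\doteq\{\vartheta:\|\vartheta-\theta_0\|\le2r\}.
\]

\subsection{Terminal ingredients and regret}
For a model $\vartheta$, let $P(\vartheta)$ be the stabilizing solution of the discrete-time algebraic Riccati equation, and let $u=K(\vartheta)x$ be the optimal feedback. Put $\bar K(\vartheta)\doteq[I\ K(\vartheta)^\top]^\top$ and $F(\vartheta)\doteq\vartheta\bar K(\vartheta)$. Under this feedback, the mean and covariance of the model state obey
\begin{equation}\label{eq:moments}
m^+=F(\vartheta)m,\qquad\Sigma^+=F(\vartheta)\Sigma F(\vartheta)^\top+\Sigma_W.
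\end{equation}
Let $(0,\Gamma)$ be the fixed point of \eqref{eq:moments} for $\vartheta=\theta_0$, and let $s_l\doteq\|\Gamma^{1/2}\bar K(\theta_0)^\top a_l\|$.

\begin{assumption}[Terminal ingredients]\label{ass:terminal}
For $\theta_0=[A_0\ B_0]$, the pair $(A_0,B_0)$ is stabilizable, $(A_0,Q^{1/2})$ is detectable, and $P(\theta_0)\succ0$. Moreover, $\pm\sigma_ls_l\in\operatorname{int}\mathbb Y_l$ for all $l$.\End
\end{assumption}

The last condition is a strict moment version of~\cite[Assumption~2]{Pan}. By the implicit function theorem, $P(\cdot)$ and $K(\cdot)$ are analytic near $\theta_0$. We always take $r$ so small that this holds on a neighborhood of $\Theta$, with $P(\cdot)\succ0$.

As in~\cite{Bartos}, we use the maximal admissible terminal set. That is, $\Xf(\vartheta)$ consists of the pairs $(m,\Sigma)$ for which $\big(\bar K(\vartheta)m,\bar K(\vartheta)\Sigma\bar K(\vartheta)^\top\big)$ satisfies \eqref{eq:tight} along the entire orbit of \eqref{eq:moments}, including its starting point.

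We write $P\doteq P(\theta)$, $K\doteq K(\theta)$, $\bar R\doteq R+B^\top PB$, and $\alpha\doteq\tr(\Sigma_WP)$ for the true system. For causal $\mathcal L^2$ inputs, completing the square gives
\begin{equation}\label{eq:square}
\E\big[\|X_{k+1}\|_P^2-\|X_k\|_P^2\big]=-\E[\ell(Z_k)]+\alpha+\E\|U_k-KX_k\|_{\bar R}^2.
\end{equation}
Hence the regret relative to the unconstrained optimum with known $\theta$ is
\begin{equation}\label{eq:regret}
\Reg_k(\theta)\doteq\sum_{i=0}^{k-1}\E[\ell(Z_i)]+\E\|X_k\|_P^2-\|\xini\|_P^2-k\alpha=\sum_{i=0}^{k-1}\E\|U_i-KX_i\|_{\bar R}^2.
\end{equation}

\subsection{Resolution of the disturbance density}
Let $\mu$ be the measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. By Plancherel's theorem, $\mu$ is a probability measure, and the squared Hellinger distance between $f$ and its shift by $h$ is
\begin{equation}\label{eq:hell}
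H^2(h)\doteq1-\int\sqrt{f(w)f(w-h)}\dd w=\int\big(1-\cos(h^\top s)\big)\dd\mu(s).
\end{equation}

\begin{definition}[Resolution]
For $h\in\R^{n_x}$, $k\ge1$, and a unit vector $d$, let
\[
G(h)\doteq\int\min\{(h^\top s)^2,1\}\dd\mu(s),\qquad\mathcal S(y)\doteq\{h:\|h\|\le1,\ G(h)\le y\},
\]
\[
\rho_k\doteq\max\{\|h\|:h\in\mathcal S(1/k)\},\qquad\rho_k(d)\doteq\max\{t:td\in\mathcal S(1/k)\}.
\]
We call $\rho_k$ the resolution of $f$ and $\rho_k(d)$ its resolution in direction $d$.\End
\end{definition}

Since $1-\cos y\le2\min\{y^2,1\}$ and $1-\frac{\sin y}{y}\asymp\min\{y^2,1\}$, we have
\begin{equation}\label{eq:average}
H^2(h)\le2G(h),\qquad G(h)\asymp\int_0^1H^2(th)\dd t.
\end{equation}
Thus $\rho_k$ is an averaged form of the Hellinger modulus of Donoho and Liu~\cite{Donoho}. It measures the largest shift that $k$ samples cannot reliably detect.

\begin{assumption}[Scaling]\label{ass:scaling}
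There is $\kappa>1$ such that $G(h/\kappa)\le G(h)/2$ for all $\|h\|\le1$.\End
\end{assumption}

Section~\ref{sec:ex} verifies this for independent Gaussian, uniform, Beta, and Gamma components.

The function $G$ is even, continuous, at most $1$, and positive for $h\ne0$. For fixed $h$, the map $y\mapsto G(\sqrt y\,h)$ is concave and nondecreasing. Hence $G(th)\le t^2G(h)$ for $t\ge1$, and so $G(h)\ge c\|h\|^2$ for $\|h\|\le1$. With Assumption~\ref{ass:scaling} we obtain
\begin{equation}\label{eq:rho}
\mathcal S(2y)\subseteq\kappa\,\mathcal S(y),\qquad\rho_1=1,\qquad\rho_{2k}\le\rho_k\le\kappa\rho_{2k},\qquad\rho_k\le Ck^{-1/2}.
\end{equation}
In particular, $\rho_k$ decays at most polynomially. The relations for $\rho_k$ also hold for $\rho_k(d)$.

The next lemma collects two standard types of likelihood ratio estimate.

\begin{lemma}[Likelihood ratios for adapted shifts]\label{lem:ratio}
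Let $(\F_t)$ be a filtration such that $W_t$ is $\F_{t+1}$-measurable and independent of $\F_t$. Let $h_t$ be $\F_t$-measurable, where $t$ ranges over a finite interval. Put
\[
\Lambda\doteq\prod_t\sqrt{f(W_t-h_t)/f(W_t)},\qquad S\doteq\sum_tH^2(h_t).
\]
Then (i) $\Prob[\Lambda<\e^{-1}]\le20\,\E[S]$, and (ii) $\E[\Lambda]\le(\E[\e^{-S}])^{1/3}$.
\end{lemma}
\begin{proof}
The factors $Y_t$ of $\Lambda$ satisfy $\E[Y_t|\F_t]=1-H^2(h_t)$ and $\E[Y_t^2|\F_t]\le1$. Hence $V\doteq\sum_t(Y_t-1)^2$ has $\E[V]\le2\E[S]$, and the martingale sum $M\doteq\sum_t(Y_t-1+H^2(h_t))$ has $\E[M^2]\le2\E[S]$.

By Markov's inequality, $V\le\frac14$, $S\le\frac14$, and $M\ge-\frac12$ hold outside an event of probability at most $(8+4+8)\E[S]$. Since $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$, these three bounds give $\log\Lambda\ge M-S-V\ge-1$. This proves (i).

Successive conditioning gives $\E[\Lambda^2]\le1$ and, as $(1-y)\e^y\le1$, also $\E[\Lambda\e^S]\le1$. Statement (ii) is H\"older's inequality applied to $\Lambda=(\Lambda\e^S)^{1/3}(\Lambda^2)^{1/3}(\e^{-S})^{1/3}$.
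\end{proof}

\section{Data-driven Stochastic Predictive Control}\label{sec:main}
We first formulate the OCP and the algorithm. We then prove the closed-loop guarantees and the lower bound.

\subsection{Data-driven stochastic OCP via PCE}
The orthonormal PCE basis has $L=1+(N+1)n_x$ elements, where $N\ge1$ is the horizon. It consists of the constant, one block of $n_x$ elements for the initial condition, and one such block for each predicted disturbance $0,\dots,N-1$. A random vector is represented by its coefficient matrix $\pce z=[\pce z^0\ \pce z']$ with $L$ columns. Its mean is the first column $\pce z^0$, and its covariance is $\pce z'\pce z'^\top$. The matrix $\pce w_i$ equals $\Sigma_W^{1/2}$ in the block of disturbance $i$ and is zero elsewhere.

Given a model $\vartheta$ and initial moments $(m,\Sigma)$, and writing $\pce z_i\doteq[\pce x_i^\top\ \pce u_i^\top]^\top$, we solve
\begin{subequations}\label{eq:ocp}
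\begin{align}
\min_{\pce x,\pce u,\pce g}\quad&\sum_{i=0}^{N-1}\tr\big(\pce x_i^\top Q\pce x_i+\pce u_i^\top R\pce u_i\big)+\tr\big(\pce x_N^\top P(\vartheta)\pce x_N\big)\\
\text{subject to}\quad&\pce z_i=\Hk_z\pce g_i,\qquad\pce x_{i+1}=\big(\Hk_+-\hat\Hk_w(\vartheta)\big)\pce g_i+\pce w_i,\qquad\pce x_0=[m\ \ \Sigma^{1/2}\ \ 0],\\
&(\pce z_i^0,\pce z_i'\pce z_i'^\top)\text{ satisfies \eqref{eq:tight}},\qquad(\pce x_N^0,\pce x_N'\pce x_N'^\top)\in\Xf(\vartheta),\\
&\pce u_i\text{ vanishes in the blocks of disturbances }i,\dots,N-1,
\end{align}
\end{subequations}
for $i=0,\dots,N-1$. By \eqref{eq:square} for the model $\vartheta$, the objective equals a constant plus the \emph{excess cost}
\[
\sum_{i=0}^{N-1}\tr\big(\pce c_i^\top\bar R(\vartheta)\pce c_i\big),\qquad\pce c_i\doteq\pce u_i-K(\vartheta)\pce x_i,
\]
where $\bar R(\vartheta)\succeq R$ is the matrix $\bar R$ of the model. The feasible set is closed and convex in the variables $\pce c_i$. Hence a feasible OCP has a unique optimal pair $(\pce x^\star,\pce u^\star)$.

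At time $k$, let $\pce u^{\mathrm{ini}}$ be the initial-condition block of $\pce u_0^\star$. The feedback and the next initial condition are
\begin{equation}\label{eq:policy}
\pi_k(x)\doteq(\pce u_0^\star)^0+\pce u^{\mathrm{ini}}(\Sigma_k^{1/2})^\dagger(x-m_k),\qquad(m_{k+1},\Sigma_{k+1})\doteq\text{mean and covariance of }\pce x_1^\star,
\end{equation}
starting from $(m_0,\Sigma_0)=(\xini,0)$. For $k\ge1$ we have $\Sigma_k\succeq\Sigma_W\succ0$. For $k=0$ we have $\pce u^{\mathrm{ini}}=0$, because setting this block to zero at all stages preserves feasibility and does not raise the cost.

This is the backup initial condition of~\cite{Farina,Pan}, reduced to two moments as in~\cite{PanOutput}. The following lemma adapts their feasibility argument.

\begin{lemma}[Recursive feasibility for a fixed disturbance estimate]\label{lem:shift}
Suppose OCP~\eqref{eq:ocp} is feasible for $(\vartheta,m_k,\Sigma_k)$ with optimal excess cost $\mathcal E_k$. Then it is feasible for $(\vartheta,m_{k+1},\Sigma_{k+1})$, and $\mathcal E_{k+1}\le\mathcal E_k-\tr(\pce c_0^{\star\top}\bar R(\vartheta)\pce c_0^\star)$.
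\end{lemma}
\begin{proof}
Extend the optimal solution by $\pce u_N=K(\vartheta)\pce x_N$ and one new disturbance block, and drop stage $0$. By the definition of $\Xf(\vartheta)$, all moment constraints hold. The appended stage has zero excess cost.

It remains to merge the first two blocks. Let $M\in\R^{n_x\times2n_x}$ consist of these blocks of $\pce x_1^\star$, so that $MM^\top=\Sigma_{k+1}$. The matrix $O\doteq\Sigma_{k+1}^{-1/2}M$ satisfies $MO^\top=\Sigma_{k+1}^{1/2}$ and $O^\top O\preceq I$. Multiply these $2n_x$ columns of every coefficient matrix by $O^\top$ from the right. This produces the required initial condition and preserves the dynamics, causality, and the means. It increases neither the covariances, in the semidefinite order, nor the excess cost.
\end{proof}

\subsection{Data-driven stochastic predictive control algorithm}
Fix an integer $\tau_0\ge1$ and set $\tau_j\doteq2^j\tau_0$ and $\nu_j\doteq\sqrt{\rho_{\tau_j}}$. During the window $\mathcal T_j\doteq\{2\tau_j,\dots,3\tau_j-1\}$, the signal $\nu_j\xi_k$ is added to the input. The $\xi_k$ are i.i.d., uniform on $[-1,1]^{n_u}$, and independent of the disturbances. At time $4\tau_j$ the disturbance estimate is replaced by $\hat\Hk_w(\theta_{j+1})$, where
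\begin{equation}\label{eq:estimator}
\theta_{j+1}\doteq\frac{\int_\Theta\vartheta\,\mathcal Q_j(\vartheta)\dd\vartheta}{\int_\Theta\mathcal Q_j(\vartheta)\dd\vartheta}\in\Theta,\qquad\mathcal Q_j(\vartheta)\doteq\prod_{t\in\mathcal T_j}\sqrt{f(x_{t+1}-\vartheta z_t)}.
\end{equation}
If the denominator is zero or infinite, we keep $\theta_{j+1}=\theta_j$.

Doubling windows with decaying excitation are standard, cf.~\cite{Simchowitz}. The square-root likelihood is taken from Walker and Hjort~\cite{Walker}. For uniform disturbances, \eqref{eq:estimator} is the centroid of the models in $\Theta$ that are consistent with the window.

\begin{algorithm}[t]
\caption{Data-driven stochastic predictive control with unmeasured disturbances}\label{alg}
\textbf{Input:} $\Hk_z$, $\Hk_+$, $f$, $N$, $r$, $\tau_0$; $(m_0,\Sigma_0)\gets(\xini,0)$, $j\gets0$
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State If $k=4\tau_j$, compute $\theta_{j+1}$ by \eqref{eq:estimator} and set $j\gets j+1$
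\State Solve OCP~\eqref{eq:ocp} for $(\theta_j,m_k,\Sigma_k)$ and obtain $\pi_k$, $m_{k+1}$, $\Sigma_{k+1}$ from \eqref{eq:policy}
\State Measure $x_k$; apply $u_k=\pi_k(x_k)+\nu_j\xi_k$ if $k\in\mathcal T_j$, and $u_k=\pi_k(x_k)$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Choice of the initial condition]
Unlike the scheme of~\cite{Pan}, Algorithm~\ref{alg} never resets the predicted moments to the measured state. After a reset that depends on the realization, the predicted distribution need not describe the closed loop, cf.~\cite{Hewing}. Here the measurements enter through $\pi_k$ and \eqref{eq:estimator}. None of our proofs uses~\cite[Theorem~1]{Pan}.\End
\end{remark}

\subsection{Closed-loop dynamics and properties}
Consider \eqref{eq:sys} under Algorithm~\ref{alg}, with the filtration $\F_k\doteq\sigma(W_i,\ i<k;\ \xi_i,\ i\le k)$. In the next two lemmas, Assumptions~\ref{ass:standing}--\ref{ass:scaling} hold, the OCP is feasible at $k=0$, and $\|\theta-\theta_0\|\le r$. We first choose $r$ sufficiently small and then $\tau_0$ sufficiently large, both independently of $\theta$.

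\begin{lemma}[Feasibility and constraints under updates]\label{lem:loop}
The OCP is feasible at all times for every realization, \eqref{eq:chance} holds, and $\sup_k\E\|Z_k\|^2\le C$. For $k\ge2\tau_0$ we have $\pi_k(x)=K(\theta_j)x$ with the current index $j$. Moreover, there is $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:forget}
\E\big[\|X_k\|^2\,\big|\,\F_i\big]\le C\big(1+\lambda^{k-i}\|X_i\|^2\big),\qquad k\ge i\ge2\tau_0.
\end{equation}
\end{lemma}
\begin{proof}
In this proof the constants do not depend on $r$ or $\tau_0$.

\emph{Step 1: Switching between models.} Choose $\lambda<1$ and a quadratic norm in which $F(\theta_0)$ has operator norm less than $\lambda$. All matrices $\vartheta\bar K(\vartheta')$ with $\vartheta,\vartheta'\in\Theta$ lie within $Cr$ of $F(\theta_0)$. For small $r$ they are therefore $\lambda$-contractions in this norm. In \eqref{eq:moments} we have $\Sigma^+-\Gamma=F(\vartheta)(\Sigma-\Gamma)F(\vartheta)^\top+O(r)$. Thus, under arbitrary switching of $\vartheta\in\Theta$, an orbit that starts within $\delta$ of $(0,\Gamma)$ stays within $C(\delta+r)$ of it. By the strictness in Assumption~\ref{ass:terminal}, we can fix $\delta>0$ such that, for all small $r$, every point of such an orbit belongs to $\Xf(\vartheta)$ for every $\vartheta\in\Theta$.

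\emph{Step 2: Nominal process.} Run \eqref{eq:ocp}--\eqref{eq:policy} with $\vartheta=\theta_0$ for all time, which is possible by Lemma~\ref{lem:shift}. Denote the resulting deterministic policies by $\bar\pi_k$, and let
\[
\bar U_k=\bar\pi_k(\bar X_k),\qquad\bar X_{k+1}=\theta_0\bar Z_k+W_k,\qquad\bar X_0=\xini.
\]
By induction, $\bar Z_k$ has the mean and covariance of $\pce z_0^\star$ in the $k$-th OCP. Summing the inequality of Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:nominal}
\sum_{k=0}^\infty\E\|\bar U_k-K(\theta_0)\bar X_k\|_{\bar R(\theta_0)}^2\le\mathcal E_0.
\end{equation}
Hence $\bar X_k-\sum_{i<k}F(\theta_0)^{k-1-i}W_i\to0$ in $\mathcal L^2$. The moments of $\bar X_k$ therefore tend to $(0,\Gamma)$, and $\|a_l^\top\bar Z_k\|_{\mathcal L^2}\to s_l$.

Fix $k_1\ge1$ at which these moments are within $\delta$ of $(0,\Gamma)$, and take $2\tau_0\ge k_1$. The algorithm uses $\pi_k=\bar\pi_k$ for $k<4\tau_0$. By Step~1 and induction, for $k\ge k_1$ the pair $(m_k,\Sigma_k)$ lies in $\Xf(\theta_j)$, whichever model is in use. Then $\pce c=0$ is feasible and optimal, so $\pi_k(x)=K(\theta_j)x$. This proves feasibility at all times.

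\emph{Step 3: True process.} For $k\ge k_1$, the closed-loop matrix $\theta\bar K(\theta_j)$ is a $\lambda$-contraction and the excitation is bounded. This gives \eqref{eq:forget}. Next,
\[
X_{k+1}-\bar X_{k+1}=\theta(Z_k-\bar Z_k)+(\theta-\theta_0)\bar Z_k.
\]
For the finitely many $k<k_1$, both processes use the same affine policies. For $k\ge k_1$, the right-hand side equals $\theta\bar K(\theta_j)(X_k-\bar X_k)+(\theta\bar K(\theta_j)-F(\theta_0))\bar X_k$ plus $B$ times the excitation. Consequently,
\begin{equation}\label{eq:close}
\|Z_k-\bar Z_k\|_{\mathcal L^2}\le Cr\quad(k<2\tau_0),\qquad\|Z_k-\bar Z_k\|_{\mathcal L^2}\le C(r+\nu_0)\quad(k\in\N).
\end{equation}
In particular, the second moments of $Z_k$ are bounded.

\emph{Step 4: Chance constraints.} At $k=0$ they hold with certainty. For $1\le k<2\tau_0$, the policy is deterministic and affine. Thus $a_l^\top(Z_k-\E[\bar Z_k])=b^\top(X_k-m_k)$ for a deterministic vector $b$. By \eqref{eq:tight}, a violation requires $|b^\top(X_k-m_k)|>\sigma_l\|\Sigma_k^{1/2}b\|$, which is impossible if $b=0$. Otherwise, \eqref{eq:close} and $\Sigma_k\succeq\Sigma_W$ give
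\[
\|b^\top(X_k-m_k)\|_{\mathcal L^2}\le(1+Cr)\|\Sigma_k^{1/2}b\|.
\]
The violation probability is then at most $(1+Cr)^2/\sigma_l^2$, which is below $\varepsilon_l$ for small $r$.

For $k\ge2\tau_0$, choose $y_l>\sigma_ls_l$ with $[-y_l,y_l]\subseteq\mathbb Y_l$. Step~2 and \eqref{eq:close} give $\|a_l^\top Z_k\|_{\mathcal L^2}\le y_l/\sigma_l$ for small $r$ and large $\tau_0$. Markov's inequality bounds the violation probability by $\sigma_l^{-2}<\varepsilon_l$.
\end{proof}

The proof of the next lemma follows the likelihood ratio method of Ibragimov and Has'minskii~\cite{Ibragimov}. The additional observation is that the closed-loop regressors average $H^2$ into $G$. For this reason, neither smoothness of $f$ nor monotonicity of $H^2$ is required.

\begin{lemma}[Estimation error]\label{lem:estimate}
For all $j\in\N$, we have $\E\|\theta_{j+1}-\theta\|^2\le C\rho_{\tau_j}$.
\end{lemma}
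\begin{proof}
Write $\tau=\tau_j$, $\rho=\rho_\tau$, and $\nu=\sqrt\rho$. By Lemma~\ref{lem:loop}, for $t\in\mathcal T_j$,
\[
Z_t=J\Phi_t,\qquad\Phi_t\doteq\begin{bmatrix}X_t\\\xi_t\end{bmatrix},\qquad J\doteq\begin{bmatrix}I&0\\K(\theta_j)&\nu I\end{bmatrix},\qquad\|J\|\le C,\quad\|J^{-1}\|\le C/\nu.
\]
For a deterministic matrix $\Delta$, let $\Lambda(\Delta)$ and $S(\Delta)$ be as in Lemma~\ref{lem:ratio} with $h_t=\Delta\Phi_t$, $t\in\mathcal T_j$. Then $\mathcal Q_j(\vartheta)/\mathcal Q_j(\theta)=\Lambda((\vartheta-\theta)J)$. Let $\Pi$ be the random probability measure on $\mathcal D\doteq(\Theta-\theta)J$ with density $\Lambda/\mathcal I$, where $\mathcal I\doteq\int_{\mathcal D}\Lambda(\Delta)\dd\Delta$. We show below that $0<\mathcal I<\infty$ almost surely. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|\theta_{j+1}-\theta\|^2\le\frac C\rho\int\|\Delta\|^2\dd\Pi(\Delta).
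\end{equation}

\emph{Step 1: Bounds for fixed $\Delta$.} Let $\bar G(\Delta)$ be the largest value of $G$ on a column of $\Delta$. Then $\bar G(\Delta)\asymp\int\min\{\|\Delta^\top s\|^2,1\}\dd\mu(s)$. By \eqref{eq:average}, $H^2(\Delta\Phi_t)\le C(1+\|\Phi_t\|^2)\bar G(\Delta)$. Hence $\E[S(\Delta)]\le C\tau\bar G(\Delta)$.

For the reverse bound, let $\chi$ be the characteristic function of $(W_{t-1},\xi_t)$. This vector has a density, so $1-|\chi(v)|\ge c\min\{\|v\|^2,1\}$. Indeed, near zero this follows from its positive definite covariance. Elsewhere it follows from $|\chi(v)|<1$ and the Riemann--Lebesgue lemma. Now $\Phi_t$ is the sum of an $\F_{t-1}$-measurable vector and $(W_{t-1},\xi_t)$, which is independent of $\F_{t-1}$. Thus \eqref{eq:hell} yields
\[
\E[H^2(\Delta\Phi_t)\,|\,\F_{t-1}]\ge\int\big(1-|\chi(\Delta^\top s)|\big)\dd\mu(s)\ge c\,\bar G(\Delta).
\]
Since $\e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives $\E[\e^{-S(\Delta)}]\le\e^{-c\tau\bar G(\Delta)}$. Lemma~\ref{lem:ratio} now implies
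\begin{equation}\label{eq:two}
\Prob[\Lambda(\Delta)<\e^{-1}]\le C\tau\bar G(\Delta),\qquad\E[\Lambda(\Delta)]\le\e^{-c\tau\bar G(\Delta)}.
\end{equation}

\emph{Step 2: Normalizing constant.} For $p\in\mathbb Z$, let $D_p$ be the set of matrices all of whose columns lie in $\mathcal S(2^p/\tau)$. With $n_\theta\doteq n_x(n_x+n_u)$, \eqref{eq:rho} gives
\[
0<\vol D_{p+1}\le\kappa^{n_\theta}\vol D_p,\qquad\|\Delta\|\le C\kappa^p\rho\quad\text{for }\Delta\in D_p,\ p\ge0.
\]
For small $r$, all matrices in $\mathcal D$ have norm at most $1$, so $\mathcal D\subseteq\bigcup_pD_p$ and $\E[\mathcal I]<\infty$. Moreover, $\mathcal D$ contains the ball of radius $cr\sqrt\rho$ about zero. It therefore contains $D_0$ once $\tau_0$ is large.

Let $q\in\N$. By \eqref{eq:two} and Fubini's theorem, the expected fraction of $D_{-q}$ on which $\Lambda<\e^{-1}$ is at most $C2^{-q}$. Hence, outside an event of probability $C2^{-q}$, this fraction is at most $\frac12$ and
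\[
\mathcal I\ge(2\e)^{-1}\kappa^{-n_\theta q}\vol D_0.
\]
Letting $q\to\infty$ also shows that $\mathcal I>0$ almost surely.

\emph{Step 3: Summation.} On $D_{p+1}\setminus D_p$ we have $\tau\bar G>2^p$. For $p\ge0$, we use \eqref{eq:two} and Step~2 with $q=p^2$ to get
\[
\E[\Pi(D_{p+1}\setminus D_p)]\le C2^{-p^2}+C\kappa^{n_\theta(p^2+p+1)}\e^{-c2^p}.
\]
The right-hand side remains summable after multiplication by $\kappa^{2p}$. Therefore $\E\int\|\Delta\|^2\dd\Pi\le C\rho^2$, and \eqref{eq:jensen} completes the proof.
\end{proof}

\begin{theorem}[Recursive feasibility and convergence rate of the average cost]\label{thm:main}
Let Assumptions~\ref{ass:standing}--\ref{ass:scaling} hold, and let OCP~\eqref{eq:ocp} be feasible for $(\theta_0,\xini,0)$. Then there is $r_\star>0$, depending only on the known problem data, with the following property. For each $r\in(0,r_\star]$ and each sufficiently large $\tau_0$, there is a constant $C$ such that, for every system with $\|\theta-\theta_0\|\le r$, Algorithm~\ref{alg} satisfies:
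\begin{itemize}
\item[(i)] The OCP is feasible at every $k\in\N$ for every realization, and the closed loop meets the chance constraints \eqref{eq:chance} at every $k\in\N$.
\item[(ii)] For all $k\ge1$, we have $\E\|X_k\|^2\le C$ and
\[
\E\big[\|X_{k+1}\|_P^2-\|X_k\|_P^2\big]\le-\E[\ell(Z_k)]+\alpha+C\rho_k.
\]
\item[(iii)] For all $k\ge1$,
\[
\Reg_k(\theta)\le C\sum_{i=1}^k\rho_i,\qquad\bigg|\frac1k\sum_{i=0}^{k-1}\E[\ell(Z_i)]-\alpha\bigg|\le\frac Ck\sum_{i=1}^k\rho_i.
\]
Moreover, $\frac1k\sum_{i=0}^{k-1}\ell(Z_i)\to\alpha$ almost surely.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (i) and the moment bound are contained in Lemma~\ref{lem:loop}.

Put $V_k\doteq U_k-KX_k$ and let $4\tau_j\le k<8\tau_j$. The model in use is $\theta_{j+1}$, which is bounded and $\F_{3\tau_j}$-measurable. Since $K(\cdot)$ is Lipschitz on $\Theta$, \eqref{eq:forget} and Lemma~\ref{lem:estimate} give
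\[
\E\|V_k\|^2\le C\,\E\big[\|\theta_{j+1}-\theta\|^2\big(1+\lambda^{\tau_j}\|X_{3\tau_j}\|^2\big)\big]+C\nu_{j+1}^2\le C\big(\rho_{\tau_j}+\lambda^{\tau_j}\big)\le C\rho_k.
\]
The last step uses \eqref{eq:rho}. Enlarging $C$ covers $1\le k<4\tau_0$. Now (ii) follows from \eqref{eq:square}. The two bounds in (iii) follow from \eqref{eq:regret}, the moment bound, and $\rho_1=1$.

Finally, $\sum_{k\ge1}\E\|V_k\|^2/k<\infty$ by \eqref{eq:rho}. Kronecker's lemma gives $\sum_{i<k}\|V_i\|^2=o(k)$ almost surely. Let $Z^\circ$ be the stationary state-input process of \eqref{eq:sys} under $u=Kx$, driven by the same disturbances extended to negative times. Its average cost tends to $\alpha$ almost surely by the ergodic theorem. Stability of $A+BK$ yields
\[
\sum_{i<k}\|Z_i-Z_i^\circ\|^2\le C\|\xini-X_0^\circ\|^2+C\sum_{i<k}\|V_i\|^2=o(k).
\]
The triangle inequality for the seminorm $(\frac1k\sum_{i<k}\ell(\cdot))^{1/2}$ gives the almost sure limit.
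\end{proof}

\begin{remark}[Comparison with exact disturbance data]\label{rem:exact}
If $\theta_0=\theta$ and both excitation and updates are omitted, then \eqref{eq:nominal} gives $\Reg_k\le\mathcal E_0$. By Theorem~\ref{thm:main}, the regret stays bounded without disturbance measurements whenever $\sum_i\rho_i<\infty$. In both cases the constraints shape only a finite transient. This reflects Assumption~\ref{ass:terminal} and the fact that $\alpha$ is the unconstrained optimum.\End
\end{remark}

\subsection{Optimality of the rate}
We now allow any causal, possibly randomized, controller. It knows $f$, $\theta_0$, and $r$, observes the states, and may ignore the constraints. We use the perturbation of Simchowitz and Foster~\cite{Simchowitz}, which leaves the optimal closed loop unchanged, and average over a prior as in~\cite{Ziemann}. A single time scale cannot produce a logarithmic bound, so the last step of the proof adds up the contributions of all time scales.

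\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumptions~\ref{ass:standing}--\ref{ass:scaling} hold and let $r>0$ be sufficiently small. There is $c>0$ such that, for every causal controller, every unit vector $d$, and every $k\ge2$,
\[
\sup_{\|\theta-\theta_0\|\le r}\Reg_k(\theta)\ge c\sum_{i=1}^k\rho_i(d).
\]
If the components of $W_k$ are independent, the same bound holds with $\rho_i$ in place of $\rho_i(d)$.
\end{theorem}
\begin{proof}
We may assume that the supremum is finite. Choose a closed ball $\mathcal B$ of positive radius inside $\{\|\theta-\theta_0\|\le r\}$ on which $A$ is invertible. Let $\mathcal B'$ be the concentric ball of half the radius. The optimality condition $RK+B^\top PF(\theta)=0$ gives $(I+BR^{-1}B^\top P)F(\theta)=A$. Hence $PF(\theta)$ is invertible on $\mathcal B$.

Put $V_t\doteq U_t-K(\theta)X_t$ and $\eta_t(\theta)\doteq\E_\theta\|V_t\|^2$. Let $\eta_t$ be the mean of $\eta_t(\theta)$ over $\mathcal B$. By \eqref{eq:regret}, it suffices to bound $\sum_{t<k}\eta_t$ from below.

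\emph{Step 1: Perturbation.} Fix a unit vector $v\in\R^{n_u}$. For $\theta\in\mathcal B'$ and small $h\in\R^{n_x}$, let
\[
\tilde\theta=[\tilde A\ \tilde B]\doteq\theta+hv^\top[-K(\theta)\ \ I],
\]
with Riccati solution $\tilde P$ and gain $\tilde K$. Since $\tilde A+\tilde BK=F(\theta)$, we have $\tilde P\preceq P$, with equality at $h=0$. By smoothness, $\tilde P-P=O(\|h\|^2)$. Subtracting the two optimality conditions gives
\[
(R+\tilde B^\top\tilde P\tilde B)(\tilde K-K)=(B^\top P-\tilde B^\top\tilde P)F(\theta)=-vh^\top PF(\theta)+O(\|h\|^2).
\]
Thus $\|\tilde K-K\|\ge c\|h\|$ for $\|h\|\le\delta_\star$, with some $\delta_\star\in(0,1]$. Decreasing $\delta_\star$, we may also assume that $\theta\mapsto\tilde\theta$ maps $\mathcal B'$ injectively into $\mathcal B$ with Jacobian determinant at least $\frac12$.

\emph{Step 2: Testing.} Let $1\le i<k$. Since $\tilde\theta Z_t=\theta Z_t+hv^\top V_t$, we apply Lemma~\ref{lem:ratio} with $h_t=hv^\top V_t$, $t<i$, and include the controller's randomization in $\F_0$. Every nonnegative function $\Psi$ of $(Z_0,\dots,Z_i)$ satisfies $\E_{\tilde\theta}[\Psi]\ge\E_\theta[\Lambda^2\Psi]$. Hence
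\[
\eta_i(\theta)+\eta_i(\tilde\theta)\ge\tfrac12\e^{-2}\,\E_\theta\big[\|(\tilde K-K)X_i\|^2\,\mathbf 1\{\Lambda\ge\e^{-1}\}\big].
\]
As $W_{i-1}$ has a density, all sufficiently thin slabs have probability at most $\frac12$. Conditioning on the past shows that $\|(\tilde K-K)X_i\|\ge c\|h\|$ with probability at least $\frac12$. With Lemma~\ref{lem:ratio}(i) and \eqref{eq:average},
\[
\eta_i(\theta)+\eta_i(\tilde\theta)\ge c\|h\|^2\Big(\tfrac12-40\sum_{t<i}\E_\theta\big[G(\|V_t\|h)\big]\Big).
\]
Average over $\theta\in\mathcal B'$. By a change of variables, the mean of the left-hand side is at most $C\eta_i$. By concavity of $y\mapsto G(\sqrt y\,h)$, the mean of $\E_\theta[G(\|V_t\|h)]$ is at most $CG(\sqrt{\eta_t}\,h)$. Now take $h=\delta d$ and write $\gamma(y)\doteq G(yd)$. We obtain $c_0>0$ such that, for $0<\delta\le\delta_\star$ and $1\le i<k$,
\begin{equation}\label{eq:implication}
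\sum_{t<i}\gamma(\delta\sqrt{\eta_t})\le c_0\quad\Longrightarrow\quad\eta_i\ge c_0\delta^2.
\end{equation}

\emph{Step 3: One time scale.} Write $\omega_n\doteq\rho_n(d)$ and $b_n\doteq n\omega_n$. Let $\mathcal N$ be the set of powers of two in $[2,k]$. By \eqref{eq:rho}, $\sum_{i\le k}\omega_i\le C\sum_{n\in\mathcal N}b_n$. By Assumption~\ref{ass:scaling}, there is $\zeta\in(0,\delta_\star]$ with $\gamma(\zeta\omega_n)\le c_0/(2n)$ for all $n$.

Fix $n\in\mathcal N$ and take $\delta=\zeta\sqrt{\omega_n}$. The times with $\eta_t\le\omega_n$ contribute at most $c_0/2$ to $\sum_{t<n}\gamma(\delta\sqrt{\eta_t})$. So either the remaining times contribute at least $c_0/2$, or \eqref{eq:implication} gives $\eta_i\ge c_0\zeta^2\omega_n$ for $n/2\le i<n$. In both cases,
\begin{equation}\label{eq:scale}
b_n\le C\sum_{n/2\le i<n}\eta_i+C\sum_{t<k}q_{t,n},\qquad q_{t,n}\doteq b_n\,\gamma(\sqrt{\omega_n\eta_t})\,\mathbf 1\{\eta_t>\omega_n\}.
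\end{equation}
Since $\gamma(y)/y^2$ is nonincreasing, $q_{t,n}\le b_n(\eta_t/\omega_n)\gamma(\omega_n)\le\eta_t$.

\emph{Step 4: All time scales.} For $n\le n'$ we have $\omega_{n'}\le C(n/n')^{1/2}\omega_n$. If $\omega_n<1$, this follows from $\gamma(\omega_n)=1/n$ and the monotonicity of $\gamma(y)/y^2$. If $\omega_n=1$, it follows from \eqref{eq:rho}. Assumption~\ref{ass:scaling} gives $\gamma(uy)\le2u^{8\epsilon}\gamma(y)$ for $u,y\in[0,1]$, where $\epsilon\doteq1/(8\log_2\kappa)$. Therefore
\begin{equation}\label{eq:decay}
\gamma(\sqrt{\omega_{n'}\eta_t})\le C(n/n')^{2\epsilon}\gamma(\sqrt{\omega_n\eta_t})\qquad\text{if }n\le n'\text{ and }\omega_n\eta_t\le1.
\end{equation}
Call $n\in\mathcal N$ \emph{dominant} if $b_{n'}\le(n'/n)^\epsilon b_n$ for all $n'\in\mathcal N$ with $n'\ge n$. For any $n\in\mathcal N$, a maximizer $n^\star$ of $b_{n'}(n')^{-\epsilon}$ over $n'\in\mathcal N$, $n'\ge n$, is dominant and satisfies $b_n\le(n/n^\star)^\epsilon b_{n^\star}$. Summing geometric series gives
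\[
\sum_{n\in\mathcal N}b_n\le C\sum_{n\text{ dominant}}b_n.
\]

Fix $t$. The indices $n\in\mathcal N$ with $\omega_n\eta_t>1$ satisfy $\sqrt n\le C\eta_t$ and $q_{t,n}\le b_n\le C\sqrt n$. Their terms $q_{t,n}$ thus sum to at most $C\eta_t$. Among the other dominant indices with $q_{t,n}>0$, if there are any, let $n_1$ be the smallest. Dominance of $n_1$ and \eqref{eq:decay} give
\[
q_{t,n}\le C(n_1/n)^\epsilon q_{t,n_1}\le C(n_1/n)^\epsilon\eta_t,\qquad n\in\mathcal N,\ n\ge n_1.
\]
Hence $\sum_{n\text{ dominant}}q_{t,n}\le C\eta_t$. Summing \eqref{eq:scale} over the dominant indices yields $\sum_{i\le k}\omega_i\le C\sum_{t<k}\eta_t$. This is the first claim.

\emph{Step 5: Independent components.} Let $d_1,\dots,d_{n_x}$ be the coordinate vectors. Independence gives $1-H^2(h)=\prod_l(1-H^2(h_ld_l))$. Thus $H^2(h)$ lies between the maximum and the sum of the terms $H^2(h_ld_l)$, and \eqref{eq:average} implies
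\begin{equation}\label{eq:product}
G(h)\asymp\sum_lG(h_ld_l).
\end{equation}
If $h\in\mathcal S(1/i)$, then $G(h_ld_l)\le C/i$, and Assumption~\ref{ass:scaling} gives $|h_l|\le C\rho_i(d_l)$. So $\rho_i\le C\sum_l\rho_i(d_l)$, and the second claim follows from the first.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Standard PCE distributions}
Suppose that the components of $W_k$ are independent, and that each is a centered and scaled Gaussian, uniform, Beta, or Gamma variable. Assign an exponent $\beta_l$ to component $l$ as follows:
\begin{itemize}
\item $\beta_l=\min\{a,b\}$ for a Beta density proportional to $x^{a-1}(1-x)^{b-1}$, so that $\beta_l=1$ in the uniform case;
\item $\beta_l=a$ for a Gamma density proportional to $x^{a-1}\e^{-x}$;
\item $\beta_l=\infty$ for a Gaussian density.
\end{itemize}
Let $\beta\doteq\max_l\beta_l$.

\begin{corollary}[Optimal regret for the standard distributions]\label{cor:table}
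These distributions satisfy Assumption~\ref{ass:scaling}. Under the remaining hypotheses of Theorem~\ref{thm:main} and for small $r>0$, the minimax regret over $\|\theta-\theta_0\|\le r$ has the order given in Table~\ref{tab}. Algorithm~\ref{alg} attains this order.
\end{corollary}

\begin{table}[h]
\caption{Resolution and optimal regret, up to constant factors, for $k\ge2$.}\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Exponent & Example & Resolution $\rho_k$ & Optimal regret\\
\midrule
$0<\beta<1$ & Beta$(\frac12,\frac12)$ & $k^{-1/\beta}$ & $1$\\
$\beta=1$ & uniform, exponential & $k^{-1}$ & $\log k$\\
$1<\beta<2$ & Gamma with shape $\frac32$ & $k^{-1/\beta}$ & $k^{1-1/\beta}$\\
$\beta=2$ & Beta$(2,2)$ & $(k\log k)^{-1/2}$ & $(k/\log k)^{1/2}$\\
$\beta>2$ & Gaussian & $k^{-1/2}$ & $k^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
Let $\psi_a(t)$ equal $t^a$ for $a<2$, $t^2\log(\e/t)$ for $a=2$, and $t^2$ for $a>2$. We recall the classical computation of $H^2$ for one component with density $f_l$, cf.~\cite{Ibragimov}. For a small shift $t>0$,
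\[
2H^2(td_l)=\int\Big(\sqrt{f_l(w)}-\sqrt{f_l(w-t)}\Big)^2\dd w.
\]
At distance $x$ from a finite endpoint of the support, $f_l$ equals $x^{a-1}$ times a smooth positive function, with $a$ the corresponding shape parameter. The points within $2t$ of this endpoint contribute at most $Ct^a$. They contribute at least $ct^a$, because only one of the two densities is positive on an interval of length $t$ there.

By the Cauchy--Schwarz inequality, the remaining points contribute at most $t^2$ times the integral of $((\sqrt{f_l})')^2$ over the points at distance at least $t$ from the endpoints. This integrand is $O(x^{a-3})$ near an endpoint and is integrable elsewhere. Hence $H^2(td_l)\le C\psi_{\beta_l}(t)$.

The matching lower bound comes from the endpoint term if $\beta_l<2$. If $\beta_l=2$, then $|(\sqrt{f_l})'|\ge cx^{-1/2}$ near an endpoint, which contributes at least $ct^2\log(1/t)$. If $\beta_l>2$, we use $G(h)\ge c\|h\|^2$. By \eqref{eq:average}, \eqref{eq:product}, and continuity,
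\[
G(h)\asymp\sum_l\psi_{\beta_l}(|h_l|),\qquad\|h\|\le1.
\]
As $\kappa\to\infty$, the ratio $\psi_a(t/\kappa)/\psi_a(t)$ tends to zero uniformly in $t\in(0,1]$. This gives Assumption~\ref{ass:scaling}. Solving $\psi_\beta(\rho_k)\asymp1/k$ gives the third column of the table. Theorems~\ref{thm:main} and~\ref{thm:lower} give the fourth.
\end{proof}

Within these families, the bounded regret of Remark~\ref{rem:exact} can therefore be retained without disturbance measurements if and only if every component has exponent below one.

\subsection{Scalar dynamics}
The scalar example of~\cite{Pan} has nominal model $\theta_0=[2\ \ 1]$, weights $Q=R=1$, and constraints $|x|\le2$ and $|u|\le3$ with $\varepsilon_l=0.1$. Take $\Sigma_W=0.01$ and $\sigma_l=\sqrt{19}$. Then $K(\theta_0)\approx-1.618$ and $\Gamma\approx0.0117$. The stationary tightenings are about $0.47$ for the state and $0.76$ for the input, so Assumption~\ref{ass:terminal} holds.

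At $\xini=2$ the feedback $K(\theta_0)$ violates the input constraint. The input $u_0=-3$ is admissible and leads to the moments $(1,0.01)\in\Xf(\theta_0)$. Hence the OCP is initially feasible for every $N\ge1$.

In~\cite{Pan} this system is simulated with Gaussian and with uniform disturbances of equal variance, and thus with the same $\alpha$. Without disturbance measurements the two cases differ. By Corollary~\ref{cor:table}, the optimal regret per step is of order $k^{-1/2}$ in the Gaussian case and $(\log k)/k$ in the uniform case.

\section{Conclusion and outlook}\label{sec:end}
Under Assumptions~\ref{ass:standing}--\ref{ass:scaling}, initial feasibility, and sufficiently accurate offline data, the average cost $\alpha$ can be attained without disturbance measurements. Recursive feasibility and the chance constraints hold at every step. The regret is at most of order $\sum_{i\le k}\rho_i$, and this order is optimal for independent disturbance components.

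We have not computed explicit values for $r_\star$, $\tau_0$, or the constants, nor analysed the numerical evaluation of \eqref{eq:estimator}. Questions not settled here include a matching lower bound for general dependent components, adaptation to an unknown density, and the corresponding rates when constraints remain active in steady state.

\end{document}
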